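\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\newcommand{\erf}{\operatorname{erf}}

\begin{document}

\title[]{Schr\"odinger potentials and the diffusion distance\\ on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mathcal{L}$ be the Laplacian of a directed, weighted graph and let $d(i)$ be the median number of steps a random walk needs to get from $i$ to a set $B$. Suppose $\mathcal{L}u = Wu$ has a nontrivial solution vanishing on $B$. We ask whether $W$ and $d$ must be large at the same vertex. For non-increasing $a \geq 0$, one can guarantee a vertex with $\log\frac{1}{1-W} \geq a(d)$ if and only if $\sum_k a(k) \leq \log 2$, so the natural scaling $1/d$ fails. It is restored by the diffusion distance $d^*$ of the time-reversed walk: there is always a vertex with
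$$ \sqrt{d(i)\,d^*(i)}\, \log\left(\frac{1}{1-W(i)}\right) \geq c,$$
where $c>0$ is universal. We find, up to constants, all monotone functions of $(d,d^*)$ that give such a bound. On undirected graphs and Euclidean domains, with the $p$-quantile in place of the median, we prove a Hardy inequality whose constant is within $2$ of the upper bound $\log\frac{1}{1-p}$ for graphs. The constant known for domains was $p^2/2$.
\end{abstract}
\maketitle

\section{Introduction and main results}
\subsection{Introduction.}
A potential for which the Dirichlet problem has a nontrivial solution cannot be small everywhere. Cheng, Rachh \& Steinerberger \cite{crs} quantified this on directed graphs by means of the \emph{diffusion distance} $d_B(i)$, the median time a random walk takes to get from $i$ to the boundary $B$. If $\mathcal{L}u=Wu$ has a nontrivial solution $u \geq 0$ vanishing on $B$, then \cite[\S 4.3]{crs} gives
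\begin{equation}\label{global}
 \Big(\max_i d_B(i)\Big) \log\left(\frac{1}{1-\|W\|_{L^\infty}}\right) \geq \log 2,
\end{equation}
and $\log 2$ is optimal. The two maxima may be attained in unrelated parts of the graph. In particular, \eqref{global} gives full credit to a potential that is large only next to the boundary, where it may have little effect. We ask whether \emph{the potential and the diffusion distance have to be large at the same vertex}.

For the mean hitting time the answer is yes, by the maximum principle. The median is at most twice the mean, but it can be arbitrarily smaller and it solves no linear equation. We show that for the median the answer is no, determine the loss exactly, and show that the loss disappears once the walk is also run backwards in time.

\subsection{Setup.}
Let $G=(V,E)$ be a finite, strongly connected, directed graph, possibly with loops, with transition probabilities $p_{ij}$, and let
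$$(\mathcal{L}u)(i) = u(i) - \sum_{j} p_{ij}u(j).$$
Fix $\emptyset \neq B \subsetneq V$. By a \emph{solution} we mean a pair $u:V\to\mathbb{R}$ and $W: V\setminus B \to (-\infty,1)$ with
$$ \mathcal{L}u = Wu \quad \mbox{on } V\setminus B, \qquad u\big|_B = 0, \qquad u \not\equiv 0.$$
We treat all quantiles $0<p<1$ at once and abbreviate
$$ q = 1-p, \qquad N = \log\left(\frac{1}{1-p}\right), \qquad \Phi = \log\left(\frac{1}{1-W}\right).$$
The median corresponds to $N=\log 2$.

\subsection{Two diffusion distances.}
If $\tau$ is the first time at which the walk is in $B$, we set
$$ d(i) = d_B^{(p)}(i) = \min\left\{k : \mathbb{P}_i(\tau \leq k) \geq p\right\}.$$
Let $\mu$ be a stationary measure. The time-reversed walk has transition probabilities $p^*_{ij} = \mu_j p_{ji}/\mu_i$, and we write $d^*(i)$ for its diffusion distance to $B$. For a stationary walk that is now at $i$, the number $d(i)$ measures the time until the next visit to $B$, and $d^*(i)$ the time since the last one.

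We call $a:\mathbb{N}^2 \to [0,\infty)$, where $\mathbb{N}=\{1,2,\dots\}$, \emph{admissible} if for every graph, every $B$ and every solution there is a vertex $i \notin B$ with
$$ \Phi(i) \geq a\big(d(i), d^*(i)\big).$$
A function of one variable is regarded as a function of $d$ alone.

\subsection{Main results.}
The first result says exactly what can be deduced from $d$ alone.

\begin{theorem}\label{one}
A non-increasing function $a:\mathbb{N}\to[0,\infty)$ is admissible if and only if
$$\sum_{k=1}^{\infty} a(k) \leq \log\left(\frac{1}{1-p}\right).$$
\end{theorem}

Let $D = \max d$. Taking $a$ constant on $\{1,\dots,D\}$ and zero afterwards recovers \eqref{global}. Taking it proportional to $1/k$ on that range gives
$$ \max_{i \notin B}\, d(i)\Phi(i) \geq \frac{N}{1 + \frac12 + \dots + \frac1D},$$
with equality on a directed cycle. There is thus no universal positive lower bound on $\max d\,\Phi$. Our main result is that $d^*$ removes the logarithmic loss.

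\begin{theorem}\label{two}
Let $a:\mathbb{N}^2\to[0,\infty)$ be non-increasing in each variable, and put
$$ \|a\| = \sup_{n \geq 2} \sum_{k+l=n} a(k,l), \qquad \gamma = \frac{(N-p)^2}{2N}.$$
If $\|a\| \leq \gamma$, then $a$ is admissible. If $a$ is admissible, then $\|a\| \leq N$. In particular, every solution satisfies
\begin{equation}\label{means}
 \max_{i \notin B}\, \big(d(i)+d^*(i)\big)\Phi(i) \geq \gamma \qquad \mbox{and} \qquad \max_{i \notin B}\, \sqrt{d(i)\,d^*(i)}\,\Phi(i) \geq \frac{\gamma}{\pi}.
\end{equation}
In neither inequality can $\gamma$ be replaced by a number larger than $N/2$.
\end{theorem}

\textit{Remarks.}
\begin{enumerate}
\item Since $\gamma > N/2-1$, both inequalities in \eqref{means} are asymptotically sharp as $p\to1$. We make no claim of optimality for small $p$.
\item Some positive multiple of $a$ is admissible if and only if $\|a\|<\infty$. For $a(k,l)=k^{-\theta}l^{\theta-1}$ this holds when $0<\theta<1$ and fails at both endpoints.
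\item The equation does not involve the edges leaving $B$, but $d^*$ does. These edges may be chosen freely as long as the graph stays strongly connected.
\item For the simple random walk on an Eulerian graph, $d^*$ is obtained by reversing all arrows.
\end{enumerate}

\subsection{Undirected graphs.}
The graph is undirected if $c_{ij} = \mu_i p_{ij}$ is symmetric. Then $d^*=d$, so Theorem \ref{two} already answers our question affirmatively. Much better constants are available from the energy
$$\mathcal{E}(f) = \sum_i \mu_i f(i)(\mathcal{L}f)(i) = \frac12\sum_{i,j} c_{ij}\big(f(i)-f(j)\big)^2.$$

\begin{theorem}\label{three}
Let the graph be undirected and let
$$ w_p(i) = \frac{N^2}{N+2}\cdot\frac{1}{d_B^{(p)}(i)+N+1}.$$
Then every $f:V\to\mathbb{R}$ vanishing on $B$ satisfies
$$ \sum_{i} \mu_i\, w_p(i) f(i)^2 \leq \mathcal{E}(f) \qquad \mbox{and} \qquad \sum_i \mu_i \Big(\sup_{0<p<1} w_p(i)\Big) f(i)^2 \leq 2\,\mathcal{E}(f).$$
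\end{theorem}

A solution has $\mathcal{E}(u)=\sum \mu_i W(i)u(i)^2$, so $W \geq w_p$ at some vertex. The second inequality lets every vertex choose its own quantile at the cost of a factor $2$.

Let $\kappa(p)$ be the supremum of the constants that can replace $N^2/(N+2)$ in the first inequality, if the shift $N+1$ may be replaced by any nonnegative number independent of the graph. In \S\ref{sharp} we show that
\begin{equation}\label{kappa}
 N-2 < \frac{N^2}{N+2} \leq \kappa(p) < \min\left\{N, \frac{2N^2}{N+2}\right\}, \qquad 0.178 < \kappa(1/2) < 0.242.
\end{equation}
So the constant $N$ of the global inequality never survives localization, but less than $2$ is lost.

\subsection{Related results.}
The corresponding statements for the mean exit time belong to the theory of Donsker \& Varadhan \cite{dv} and of the landscape function \cite{arnold}. Lu \& Steinerberger \cite{lu} bound the principal eigenvalue of a diffusion with drift in terms of the largest value of an exit time quantile. Lierl \& Steinerberger \cite{lierl} use the median exit time to obtain local integral bounds on potentials.

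The closest work is that of Chen, Xiao, Yang, Yuan \& Zhang \cite[Theorem 1.1]{chen}. On the way to solving a problem of Maz'ya, they prove for Brownian motion in an open set $\Omega$ that
\begin{equation}\label{chen}
\frac{p^2}{2}\int_\Omega \frac{f^2}{d^{(p)}}\,dx \leq \int_\Omega |\nabla f|^2\,dx.
\end{equation}
The use of a reciprocal quantile as a Hardy weight is due to them; see \cite{frank} for extensions of their capacitary results. Hara \cite{hara} obtains the Hardy weight $\mathbb{E}_x[1/(\tau+\tau')]$, up to a constant, where $\tau,\tau'$ are independent exit times. This already controls $\sup_p p^2/d^{(p)}$. Both arguments pass through capacities and use self-adjointness, and the constants they give stay bounded as $p\to1$. Theorems \ref{one} and \ref{two} concern operators to which these methods do not apply. The continuous form of Theorem \ref{three}, given in \S\ref{cont}, improves \eqref{chen} for every $p$, and by an unbounded factor as $p \to 1$.

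Several of our tools are classical. The proof of Theorem \ref{one} ends with Barta's maximum principle argument. The proof of Theorem \ref{two} starts from the stationary chain given by Doob's transform, as in Donsker--Varadhan theory. Lemma \ref{family} is in the tradition of constructing Hardy weights from positive supersolutions \cite{bdk,dfp,kpp}; it uses a whole ordered family of them.

\section{Proofs}

\subsection{The killed walk and a cycle.}\label{cycle}
Let $P$ be the matrix $(p_{ij})$ restricted to $V\setminus B$, and let
$$S_k(i) = (P^k 1)(i) = \mathbb{P}_i(\tau>k).$$
Then $d(i)$ is the least $k$ with $S_k(i)\leq q$. The equation reads $u = e^{\Phi}Pu$, and therefore
\begin{equation}\label{sub}
|u| \leq e^{\Phi}P|u|.
\end{equation}

One example gives all the negative statements in Theorems \ref{one} and \ref{two}. For $1\leq m\leq n$, let $C_{n,m}$ have vertices $0,\dots,n$ and boundary $B=\{0\}$. From $k\geq2$ the walk moves to $k-1$. From $1$ it moves to $0$ with probability $p$ and to $n$ with probability $q$. From $0$ it moves to $m$. A stationary measure takes the value $p$ at $0$, the value $1$ at $1,\dots,m$, and the value $q$ elsewhere. The reversed walk runs around the cycle in the opposite direction and leaves it at $m$ with probability $p$. Hence
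$$ d(k)=k, \qquad d^*(k) = \begin{cases} m+1-k & \mbox{if } k\leq m,\\ n+m+1-k & \mbox{if } k>m.\end{cases}$$
The equations $u(1)=qe^{\Phi(1)}u(n)$ and $u(k)=e^{\Phi(k)}u(k-1)$, $k \geq 2$, have a nontrivial solution precisely when $\sum_k\Phi(k)=N$. Every admissible $a$ therefore satisfies
\begin{equation}\label{nec}
\sum_{k=1}^n a\big(d(k),d^*(k)\big) \leq N \qquad \mbox{on } C_{n,m},
\end{equation}
since otherwise $\Phi = a(d,d^*)-\delta$ would belong to a solution for some $\delta>0$.

\subsection{Proof of Theorem \ref{one}}
\begin{proof}
Necessity is \eqref{nec}. Suppose that $\sum a(k)\leq N$, let $D=\max d$, and put
$$ h = \prod_{k=1}^{D} S_{k-1}^{\,a(k)/N},$$
with $0^0=1$. The exponents add up to at most $1$ and $P1\leq1$, so H\"older's inequality gives $Ph \leq \prod_{k=1}^D S_k^{a(k)/N}$.

Consider a solution and let $U=\{u\neq0\}$. By \eqref{sub}, every vertex of $U$ has an edge into $U$. Thus all $S_k$, and also $h$, are positive on $U$. Since $S_k \leq S_{k-1}$ and $a$ is non-increasing, at a vertex of $U$ with diffusion distance $d$ we have
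$$ \frac{Ph}{h} \leq \prod_{k=1}^{D}\left(\frac{S_k}{S_{k-1}}\right)^{a(k)/N} \leq \prod_{k=1}^{d}\left(\frac{S_k}{S_{k-1}}\right)^{a(d)/N} = S_d^{\,a(d)/N} \leq e^{-a(d)}.$$
Rescale $u$ so that $|u|\leq h$ everywhere, with equality at some $i\in U$. Then
$$ h(i) = |u(i)| \leq e^{\Phi(i)}(Ph)(i) \leq e^{\Phi(i)-a(d(i))}h(i),$$
so $\Phi(i)\geq a(d(i))$.
\end{proof}

\subsection{Proof of Theorem \ref{two}}
We build a stationary walk that never meets $B$ and cut its time axis into blocks. A small potential makes the cuts rare. On the other hand, a cut is likely within $d$ steps in the future and within $d^*$ steps in the past. We use the maximal inequality $\mathbb{P}(\sup_{n \geq k} Z_n\geq t)\leq \mathbb{E}Z_k/t$ for nonnegative supermartingales.

\begin{proof}
Let $\|a\|\leq\gamma$ and write $A(i)=a(d(i),d^*(i))$. Suppose that some solution has $\Phi<A$ at every vertex outside $B$.

\emph{Step 1: a stationary walk.} By \eqref{sub}, $|u|\leq(1-\delta)e^{A}P|u|$ for some $\delta>0$, so the nonnegative matrix $e^AP$ has spectral radius greater than $1$. The same is then true of its restriction to some strongly connected component $C$ of $V\setminus B$. The restriction $P_C$ of $P$ has spectral radius less than $1$. We can therefore choose $0<\theta<1$ such that, with $b=\theta A$, the matrix $e^{b}P_C$ has spectral radius $1$. Note that $b$ does not vanish identically on $C$.

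The matrix $(e^{b(i)}p^*_{ij})_{i,j \in C}$ is similar to the transpose of $e^bP_C$. By the Perron--Frobenius theorem there are positive functions $\psi,\psi^*$ on $C$ for which
$$ Q_{ij} = e^{b(i)}p_{ij}\frac{\psi(j)}{\psi(i)} \qquad\mbox{and}\qquad Q^*_{ij} = e^{b(i)}p^*_{ij}\frac{\psi^*(j)}{\psi^*(i)}$$
are stochastic matrices on $C$. Normalize $\nu_i=\mu_i\psi(i)\psi^*(i)e^{-b(i)}$ to be a probability measure. Then
$$\nu_iQ_{ij} = \mu_i\,\psi^*(i)\,p_{ij}\,\psi(j) = \nu_jQ^*_{ji}.$$
So there is a stationary Markov chain $(X_n)_{n\in\mathbb{Z}}$ with marginal $\nu$ that moves by $Q$ forwards in time and by $Q^*$ backwards in time. From here on, $\mathbb{P}$ and $\mathbb{E}$ refer to this chain, and a subscript $i$ means conditioning on $X_0=i$. Put
$$H=\mathbb{E}\,b(X_0)>0.$$

\emph{Step 2: an increasing process.} Define $(\Lambda_n)_{n\in\mathbb{Z}}$ by $\Lambda_0=0$ and
$$\Lambda_{n+1}-\Lambda_n = b(X_n)+\log\psi(X_{n+1})-\log\psi(X_n).$$
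On a step from $i$ to $j$ this increment equals $\log(Q_{ij}/p_{ij})$. Hence $(e^{-\Lambda_n})_{n\geq0}$ is a supermartingale and
$$\mathbb{E}_i\, e^{-\Lambda_n} = (P_C^n1)(i)\leq S_n(i).$$
By the ergodic theorem, $\Lambda_n/n\to H$ almost surely as $n\to\pm\infty$. The future minimum
$$\Gamma_n=\min_{m\geq n}\Lambda_m$$
is thus finite and non-decreasing, and tends to $\pm\infty$ as $n\to\pm\infty$. The sequence $\Lambda_n-\Gamma_n\geq0$ is stationary. It is integrable, because the maximal inequality gives $\mathbb{P}(\Gamma_0\leq -y)\leq e^{-y}$. Therefore
\begin{equation}\label{speed}
\mathbb{E}(\Gamma_1-\Gamma_0)=\mathbb{E}(\Lambda_1-\Lambda_0)=H.
\end{equation}
Applied from time $d(i)$ on, the maximal inequality gives $\mathbb{P}_i(\Gamma_{d(i)}\leq y)\leq qe^y$. As $\Gamma_0\leq0$, it follows that
\begin{equation}\label{gain}
\mathbb{E}_i\min\left\{N,\Gamma_{d(i)}-\Gamma_0\right\} \geq \int_0^N (1-qe^y)\,dy = N-p.
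\end{equation}

\emph{Step 3: cuts.} Let $\xi$ be uniform on $[0,N)$ and independent of the chain. Call the step $(n,n+1)$ a \emph{forward cut} if $(\Gamma_n,\Gamma_{n+1}]$ meets $\xi+N\mathbb{Z}$. The set of forward cuts is jointly stationary with the chain, because for each $n$ the variable $\xi-\Gamma_n$ modulo $N$ is again uniform and independent of the chain.

An interval of length $y$ meets $\xi+N\mathbb{Z}$ with probability $\min\{1,y/N\}$. By \eqref{speed}, a given step is a forward cut with probability at most $H/N$. By \eqref{gain}, given $X_0=i$, there is a forward cut between the times $0$ and $d(i)$ with probability at least $1-p/N$. This last event depends only on $\xi$ and $(X_n)_{n\geq0}$.

Now apply Step 2 and the same construction to $(X_{-n})$, with $\psi^*$, $d^*$ and a new independent variable $\xi^*$. This defines \emph{backward cuts}. A given step is a backward cut with probability at most $H/N$. Given $X_0=i$, there is one between the times $-d^*(i)$ and $0$ with probability at least $1-p/N$, and this event depends only on $\xi^*$ and $(X_n)_{n\leq0}$.

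\emph{Step 4: blocks.} The cuts of both kinds form a stationary set and divide $\mathbb{Z}$ into finite blocks. Write the block containing $0$ as $\{1-L,\dots,K-1\}$ with $K,L\geq1$. Past and future are independent given $X_0$, so
$$\mathbb{P}_i\big(K\leq d(i),\ L\leq d^*(i)\big)\geq\left(1-\frac pN\right)^2.$$
Since $a$ is non-increasing in each variable,
$$ \mathbb{E}\,a(K,L)\geq\left(1-\frac pN\right)^2\mathbb{E}A(X_0) = \left(1-\frac pN\right)^2\frac H\theta.$$
On the other hand, the event $\{K=k,\,L=l\}$ is a time shift of the event $\{K=k+l-1,\,L=1\}$, and $L=1$ means that the step $(-1,0)$ is a cut. Hence
$$ \mathbb{E}\,a(K,L)=\sum_{n\geq2}\mathbb{P}(K=n-1,\,L=1)\sum_{k+l=n}a(k,l) \leq \|a\|\,\mathbb{P}(L=1)\leq\|a\|\,\frac{2H}{N}.$$
The two estimates give $\|a\|\geq\gamma/\theta>\gamma$, a contradiction. So $a$ is admissible.

\emph{Step 5: the remaining claims.} The necessity of $\|a\|\leq N$ is \eqref{nec} with $m=n$. We have $\|1/(k+l)\|=1$, and $\|1/\sqrt{kl}\|\leq\pi$ because, by convexity,
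$$\sum_{k=1}^{n-1}\frac{1}{\sqrt{k(n-k)}}\leq\int_{1/2}^{n-1/2}\frac{dx}{\sqrt{x(n-x)}}<\pi.$$
This proves \eqref{means}. Finally, apply \eqref{nec} on $C_{m^2,m}$ and let $m\to\infty$. For $a=c/(k+l)$, and also for $a=c/(\pi\sqrt{kl})$, the vertices $k\leq m$ and the vertices $k>m$ each contribute $c+o(1)$ to the sum. Admissibility forces $2c\leq N$.
\end{proof}

\subsection{Ordered families of supersolutions.}\label{ordered}
To cover domains as well as graphs, let $(X,\mu)$ be a $\sigma$-finite measure space and let $P$ be a nonnegative kernel on $X$ such that $P1\leq1$ and $\mu(dx)P(x,dy)$ is symmetric. For real $f\in L^2(\mu)$ put
$$\mathcal{E}(f)=\langle f,f-Pf\rangle=\frac12\iint \big(f(x)-f(y)\big)^2\mu(dx)P(x,dy)+\int f^2\,(1-P1)\,d\mu.$$
For an undirected graph and $X=V\setminus B$ this is the energy defined earlier. Let $v:(0,1)\to(0,\infty)$ be continuous and piecewise $C^1$, with
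\begin{equation}\label{gauge}
v'>0 \qquad\mbox{and}\qquad I=\int_0^1\frac{ds}{v'(s)}<\infty.
\end{equation}

\begin{lemma}\label{calc}
For $\alpha\geq\beta\geq0$,
$$\iint_{0<s'<s<1}\left(\frac{\alpha^2}{v(s)}-\frac{\beta^2}{v(s')}\right)_+ds\,ds'\leq2I(\alpha-\beta)^2.$$
In particular, $\int_0^1 s/v(s)\,ds\leq2I$.
\end{lemma}
\begin{proof}
We may assume $\alpha>0$. Let $\sigma$ be the derivative of $v^{-1}$, extended by zero outside the range of $v$, so that $\int\sigma^2=I$. Substitute $v(s)=z$ and $v(s')=rz$. By Cauchy--Schwarz, the integral is
$$\int_0^1\Big(\alpha^2-\frac{\beta^2}{r}\Big)_+\int_0^\infty\sigma(z)\sigma(rz)\,dz\,dr\leq I\int_{\beta^2/\alpha^2}^1\Big(\alpha^2-\frac{\beta^2}{r}\Big)\frac{dr}{\sqrt r}=2I(\alpha-\beta)^2.$$
The last claim is the case $\alpha=1$, $\beta=0$.
\end{proof}

\begin{lemma}\label{family}
Let $h_t:X\to[0,1]$, $0\leq t\leq T$, be measurable functions with $h_0=1$ and $Ph_t\leq h_t$. Suppose that $t\mapsto h_t(x)$ is continuous and non-increasing for every $x$, and let $t(x,s)$ be the first $t$ with $h_t(x)=s$. Then
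$$\int f(x)^2\int_{h_T(x)}^1\frac{s-(Ph_{t(x,s)})(x)}{v(s)}\,ds\,d\mu(x)\leq2I\,\mathcal{E}(f).$$
\end{lemma}
\begin{proof}
Continue the family by $h_{T+\theta}=(1-\theta)h_T$ for $0\leq\theta\leq1$. This preserves the hypotheses and adds a nonnegative term on the left, so we may assume $h_T=0$. The function $t(x,s)$ is measurable, since $t(x,s)\leq t$ is equivalent to $h_t(x)\leq s$. Put
$$ R(x,y)=\int_0^1\frac{s-h_{t(x,s)}(y)}{v(s)}\,ds\ \in[-\infty,2I].$$
The inner integral in the statement equals
$$\int R(x,y)P(x,dy)+\big(1-P1(x)\big)\int_0^1\frac{s}{v(s)}\,ds.$$
By Lemma \ref{calc}, the second term contributes at most $2I\int f^2(1-P1)\,d\mu$. The function $f(x)^2R(x,y)$, read as $0$ when $f(x)=0$, has the integrable majorant $2If(x)^2$. We may therefore symmetrize the first term, and it remains to prove
\begin{equation}\label{pair}
f(x)^2R(x,y)+f(y)^2R(y,x)\leq2I\big(f(x)-f(y)\big)^2.
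\end{equation}
Assume that $\alpha=|f(x)|\geq\beta=|f(y)|$, and consider the subsets
$$ E_1=\{(s,s'):s'\leq h_{t(x,s)}(y)\},\qquad E_2=\{(s,s'):s\leq h_{t(y,s')}(x)\}$$
of $(0,1)^2$. They cover the square: by monotonicity in $t$, a point with $t(x,s)\leq t(y,s')$ lies in $E_1$, and every other point lies in $E_2$. The left side of \eqref{pair} is the integral over the square of
$$\frac{\alpha^2}{v(s)}\big(1_{s'<s}-1_{E_1}\big)+\frac{\beta^2}{v(s')}\big(1_{s<s'}-1_{E_2}\big).$$
For $s<s'$, this is nonpositive on $E_2$ and equals $\beta^2/v(s')-\alpha^2/v(s)\leq0$ elsewhere. For $s'<s$, it is nonpositive on $E_1$ and equals $\alpha^2/v(s)-\beta^2/v(s')$ elsewhere. Lemma \ref{calc} now gives \eqref{pair}.
\end{proof}

\subsection{Proof of Theorem \ref{three}}
Let $F(y)=y-1+e^{-y}$. This function is convex, and $F'(y)=1-e^{-y}$ is increasing and concave. For $y\geq0$ we have
\begin{equation}\label{F}
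F(y)\geq\frac{y^2}{y+2},
\end{equation}
since $(y+2)F(y)-y^2$ vanishes at $0$ and has derivative $1-(y+1)e^{-y}\geq0$.

\begin{proof}
A vertex $i \notin B$ whose neighbors all lie in $B$ contributes $\mu_if(i)^2$ to the energy. Since $w_p\leq1$, such vertices can be discarded, and then $S_k=P^k1>0$ for all $k$. Under this positivity assumption we prove the theorem in the setting of \S\ref{ordered}, with $d(x)=\inf\{k:S_k(x)\leq q\}$. By monotone convergence we may fix an integer $D$ and replace $w_p(x)$ by zero whenever $d(x)>D$.

\emph{The first inequality.} For integers $k \geq 0$ and $0\leq\theta\leq1$, let $h_{k+\theta}=S_k^{1-\theta}S_{k+1}^\theta$. H\"older's inequality gives $Ph_t\leq h_{t+1}\leq h_t$. We apply Lemma \ref{family} with $T=D$ and
$$v(s)=s\max\{s,q\},\qquad 2I=N+2.$$
Fix $x$ with $d=d(x)\leq D$. Write $\phi(t)=-\log h_t(x)$, which is linear between integers, and $t_y=t(x,e^{-y})$. Keeping only the levels $s=e^{-y}>q$, we see that the inner integral in Lemma \ref{family} is at least
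$$ J=\int_0^NF'\big(\phi(t_y+1)-y\big)\,dy.$$
We have to show that $J\geq N^2/(d+N+1)$.

Let $y_k=\min\{\phi(k+1),N\}-\min\{\phi(k),N\}$, so that $y_0+\dots+y_{d-1}=N$ and $y_d=0$. If $y_k>0$ and $y=\phi(k)+\theta y_k$ with $0<\theta<1$, then
$$\phi(t_y+1)-y\geq(1-\theta)y_k+\theta y_{k+1}.$$
For $k\leq d-2$ this holds because $t_y=k+\theta$, and for $k=d-1$ because $\phi(t_y+1)\geq\phi(d)\geq N$. Therefore
$$ J\geq\sum_{k=0}^{d-1}y_km_k,\qquad\mbox{where}\quad m_k=\int_0^1F'\big((1-\theta)y_k+\theta y_{k+1}\big)\,d\theta.$$
The number $m_k$ is the mean of $F'$ over the interval between $y_k$ and $y_{k+1}$. By concavity, it is at least the mean over the larger concentric interval $[0,y_k+y_{k+1}]$. Thus
$$(y_k-y_{k+1})m_k=F(y_k)-F(y_{k+1}),\qquad(y_k+y_{k+1})m_k\geq F(y_k+y_{k+1}).$$
Add these relations and sum over $k$. The result has $d+1$ terms whose arguments add up to $2N$, so convexity and \eqref{F} give
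$$2J\geq F(y_0)+\sum_{k=0}^{d-1}F(y_k+y_{k+1})\geq(d+1)F\left(\frac{2N}{d+1}\right)\geq\frac{2N^2}{d+N+1}.$$

\emph{The second inequality.} We use a different family, in the spirit of Hopf's maximal ergodic lemma. Let $h_0=1$ and
$$h_t=\min_{0\leq k\leq D}t^{-k}S_k\qquad\mbox{for }0<t\leq1.$$
This is continuous and non-increasing in $t\in[0,1]$, and $h_1=S_D$. If $h_t(x)<1$, the minimum at $x$ is attained at some $k\geq1$, and
$$(Ph_t)(x)\leq t^{1-k}(PS_{k-1})(x)=t\,h_t(x).$$
If $h_t(x)=1$, then $(Ph_t)(x)\leq h_t(x)$ trivially. So Lemma \ref{family} applies with $v(s)=s$ and $2I=2$, and its integrand is at least $1-t(x,s)$.

Fix $x$ and any $p$ with $d=d(x)\leq D$. For $s=e^{-y}\in(q,1)$ and $t=t(x,s)$ we have $s\leq t^{-d}q$, and hence
$$1-t\geq1-e^{-(N-y)/d}\geq\frac{N-y}{d+N}.$$
The inner integral is therefore at least
$$\int_0^N\frac{N-y}{d+N}\,e^{-y}\,dy=\frac{F(N)}{d+N}\geq w_p(x).$$
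Neither the family nor $v$ depends on $p$, so we may take the supremum over $p$.
\end{proof}

\section{The continuous case: Hardy's inequality}\label{cont}
Let $\Omega\subset\mathbb{R}^n$, $n \geq 1$, be any open set and let $\tau$ be the exit time of Brownian motion with generator $\Delta$. Put $S_t(x)=\mathbb{P}_x(\tau>t)$ and $d^{(p)}(x)=\inf\{t:S_t(x)\leq q\}$, which may be infinite.

\begin{theorem}\label{four}
Every real $f\in H_0^1(\Omega)$ satisfies
\begin{equation}\label{c1}
\frac{N^2}{N+2}\int_\Omega\frac{f^2}{d^{(p)}}\,dx\leq\int_\Omega|\nabla f|^2dx,\qquad
\int_\Omega\left(\sup_{0<p<1}\frac{N^2}{(N+2)\,d^{(p)}}\right)f^2\,dx\leq2\int_\Omega|\nabla f|^2dx.
\end{equation}
Moreover, for every $v$ as in \eqref{gauge},
\begin{equation}\label{c2}
\int_\Omega f(x)^2\int_0^\infty\frac{|\partial_tS_t(x)|^2}{v(S_t(x))}\,dt\,dx\leq2\left(\int_0^1\frac{ds}{v'(s)}\right)\int_\Omega|\nabla f|^2dx,
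\end{equation}
where the integrand is read as $0$ if $S_t(x)=1$. The constant $2$ in \eqref{c2} is optimal.
\end{theorem}

Inequality \eqref{F} at $y=N$ says that $p\leq2N/(N+2)$. Consequently
\begin{equation}\label{compare}
\frac{N^2}{N+2}\geq\frac{pN}{2}>\frac{p^2}{2},
\end{equation}
and \eqref{c1} is stronger than \eqref{chen} for every $p$.

If $\Omega$ is bounded, with first Dirichlet eigenvalue $\lambda_1$, then $S_t\leq C_\Omega e^{-\lambda_1t}$ and so $d^{(p)}\leq(N+\log C_\Omega)/\lambda_1$. Testing with the first eigenfunction shows that on \emph{each} bounded domain the best constant in the first inequality lies between $N-2$ and $N+\log C_\Omega$. It also follows that the infimum of the weight in the second inequality lies between $\lambda_1$ and $2\lambda_1$, in every dimension.

\subsection{Proof of Theorem \ref{four}}
\begin{proof}
Let $P$ be the Dirichlet heat kernel at time $\varepsilon$. It is symmetric and sub-Markovian, and $PS_t=S_{t+\varepsilon}$. By the spectral theorem,
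$$\langle f,f-Pf\rangle\leq\varepsilon\int_\Omega|\nabla f|^2dx.$$
For fixed $x$, the function $S_t(x)$ is positive, non-increasing and continuous for $t\geq0$, and smooth for $t>0$. The diffusion distance of the kernel $P$ is at most $d^{(p)}/\varepsilon+1$. The proof of Theorem \ref{three} thus gives \eqref{c1} with $d^{(p)}+\varepsilon(N+2)$ in place of $d^{(p)}$. Let $\varepsilon\downarrow0$ and use monotone convergence.

For \eqref{c2}, apply Lemma \ref{family} to $h_t=S_t$. After the substitution $s=S_t(x)$, the inner integral is
$$\int_0^T\frac{S_t(x)-S_{t+\varepsilon}(x)}{v(S_t(x))}\,|\partial_tS_t(x)|\,dt.$$
Divide by $\varepsilon$, let $\varepsilon\to0$ using Fatou's lemma, and then let $T\to\infty$.

For optimality, take $\Omega=(0,\infty)$ and $v=\erf^{-1}$. Here $S_t(x)=\erf(z)$ with $z=x/(2\sqrt t)$ and $|\partial_tz|=2z^3/x^2$. Also $I=\int_0^\infty\erf'(z)^2dz$, and $\erf'(z)^2$ is a multiple of $e^{-2z^2}$. The weight in \eqref{c2} equals
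$$\frac{2}{x^2}\int_0^\infty z^2\erf'(z)^2\,dz=\frac{I}{2x^2}.$$
So \eqref{c2} becomes Hardy's inequality $\int f^2/x^2\leq4\int|f'|^2$, whose constant is sharp.
\end{proof}

\section{Variations, remarks and comments}

\subsection{Sharpness on undirected graphs.}\label{sharp}
The upper bounds in \eqref{kappa} come from a path whose vertices have widely separated time scales, as in the theory of metastability \cite{bov}.

\begin{proposition}
For $0<r<\sqrt q$,
$$\kappa(p)\leq(1-r)^2\,\ell,\qquad\mbox{where}\quad\ell=\log\left(\frac{1-r^2}{q-r^2}\right).$$
\end{proposition}
\begin{proof}
Take the path $0,\dots,n$ with $B=\{0\}$, $c_{01}=1-r^2$, and $c_{k,k+1}=r^{2k}$ for $1\leq k<n$. Add loops so that $\mu_k=M^k$ for $k\geq1$. We fix $n$ and let $M\to\infty$. The effective resistance between $k$ and $0$ is $\rho_k=r^{2-2k}/(1-r^2)$. We use the standard fact that a walk from $k$ reaches $0$ before returning to $k$ with probability $1/(\mu_k\rho_k)$; see \cite[Chapter 2]{lp}.

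Start the walk at $1\leq k<n$ and stop it on reaching $\{0,k+1\}$. Each visit to $k$ is the last one before $0$ with probability $(1-r^2)r^{2k-2}M^{-k}$, and is followed by a step to $k+1$ with probability $r^{2k}M^{-k}$. The number of visits is therefore geometric with mean $T_k=r^{2-2k}M^k$. It is independent of the exit point, which is $0$ with probability $1-r^2$.

The expected time spent in $1,\dots,k-1$ is at most $\sum_{j<k}\mu_j\rho_j=o(T_k)$. A walk at $k+1$ moves with probability $O(M^{-k-1})=o(1/T_k)$ per step. Hence, for each $t>0$,
$$\mathbb{P}_k(\tau\leq tT_k)\to(1-r^2)(1-e^{-t}).$$
The limit is strictly increasing in $t$ and equals $p$ at $t=\ell$. So $d(k)\sim\ell T_k$, and $\mu_k/(d(k)+A)\to r^{2k-2}/\ell$ for every fixed $A$.

Let $f(k)=r^{1-k}$ for $1\leq k<n$, and $f(0)=f(n)=0$. Then
$$\mathcal{E}(f)=1+(n-2)(1-r)^2,\qquad\sum_{k=1}^{n}\frac{\mu_kf(k)^2}{d(k)+A}\to\frac{n-1}{\ell}.$$
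Letting $n\to\infty$ proves the claim.
\end{proof}

As a function of $r$, the bound has value $N$ and derivative $-2N$ at $r=0$, so $\kappa(p)<N$. The choice $r=q$ and \eqref{compare} give
$$\kappa(p)\leq p^2\big(N+\log(1+q)\big)\leq p\,(pN+pq)<pN\leq\frac{2N^2}{N+2}.$$
For $p=1/2$, the choice $r^2=0.38$ gives $\kappa(1/2)<0.242$. Together with Theorem \ref{three}, this proves \eqref{kappa}. We have not determined $\kappa(p)$ exactly.

\begin{quote}
\textbf{Problem.} What is $\kappa(1/2)$? Does $N-\kappa(p)$ tend to $0$ as $p\to1$?
\end{quote}

\subsection{Spectral embedding.}
Let $\mathcal{L}u=\lambda u$ on an undirected graph, and let $B=\{|u|\leq\varepsilon\}$ be nonempty. Theorem 1 of \cite{crs} shows that $|u|$ attains its largest values far from $B$, but it gives no information at vertices where $|u|\leq\|u\|_{L^\infty}/2$. The function $f=(|u|-\varepsilon)_+$ vanishes on $B$ and satisfies $\mathcal{E}(f)\leq\mathcal{E}(u)$. Theorem \ref{three} with $p=1/2$ therefore yields an averaged statement that includes those vertices:
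$$\sum_{i \in V}\mu_i\,\frac{(|u(i)|-\varepsilon)_+^2}{d_B(i)+2}\leq6\lambda\sum_{i \in V}\mu_i\,u(i)^2.$$

\end{document}
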